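# Worst-Case Incoherence and Criteria for Uniform Coherence in Heterogeneous Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min, Pates and Mallada showed that the transfer matrix of a heterogeneous linear network approaches a rank-one matrix as the algebraic connectivity grows, on compact sets that avoid certain zeros and poles. In this paper, we compute the worst-case error exactly, at all but finitely many frequencies, over the positive semidefinite Laplacians whose connectivity is at least a given level. Edge weights of either sign are allowed in this class. The formula gives a necessary and sufficient condition for uniform convergence on every closed set whose boundary avoids an explicit finite set, and the condition is the same for nonnegative weights. We also prove their conjecture that uniform convergence fails around any zero shared by two nodes. We then characterize convergence in $\mathcal H_\infty$, assuming that no coupling pole in the closed right half-plane is a nodal zero. The worst-case error decays like the inverse of the connectivity, like its inverse square root, or not at all. For nonnegative weights we obtain such a characterization when, in addition, the high-frequency loop gains are positive and no finite imaginary zero is shared. The same criteria and rates govern coherence over all time and all bounded inputs.

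## 1 Introduction

A group of strongly coupled subsystems often responds to a disturbance almost as a single unit. This behavior, known as coherence, underlies the aggregation of generators in power networks [3]. It has been quantified in detail when the nodes are identical [4] or proportional [5].

For general nodes, Min, Pates and Mallada [1] described coherence as a low-rank property of the transfer matrix $T(s)$. Let $g_i(s)$ be the node dynamics, $\bar g(s)$ their harmonic mean, $f(s)$ the coupling dynamics and $L$ the Laplacian. If $|\bar g(s)|\le M_1$ and $|g_i^{-1}(s)|\le M_2$ for all $i$, then [1, Lemma 1] gives

$$
\Big\|T(s)-\tfrac1n\bar g(s)\mathbf 1\mathbf 1^\top\Big\|\le\frac{(M_1M_2+1)^2}{|f(s)|\lambda_2(L)-M_2-M_1M_2^2}\tag{1}
$$

when the denominator is positive. Their main theorem [1, Theorem 2] deduces uniform convergence as $\lambda_2(L)\to\infty$ on compact subsets of $\mathbb C$ that avoid the zeros of $f$ and the zeros and poles of $\bar g$.

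The excluded points matter. Consensus networks have a pole of $\bar g$ at the origin, and every strictly proper node has a zero at infinity. Partial results at such points appear in the technical note [2] and in a supplementary appendix contained in the arXiv source of [1]. There, uniform convergence is shown to persist around a zero of a single node, and to fail around a real simple zero common to all nodes. Failure around every shared zero is conjectured. Convergence on the whole right half-plane is obtained only for networks without strictly proper nodes. The note also asks whether a large value of $|f(s)|\lambda_2(L)$ is necessary for coherence.

### 1.1 Our contribution

We replace (1) by an identity and use it to address these questions.

- We compute the largest error at a generic frequency over all positive semidefinite Laplacians with $\lambda_2(L)\ge\lambda$, for every $\lambda>0$ (Theorem 2). We also obtain the optimal form of (1), and a lower bound showing that for fixed $M_1,M_2$ a large $|f(s)|\lambda_2(L)$ is necessary.
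- We identify a finite set of *critical points*. On a closed set with no critical point on its boundary, uniform convergence holds if and only if the set contains no critical point (Theorem 5). Shared zeros are critical wherever $f$ is finite and nonzero, which is the setting of the conjecture. Theorem 8 proves the conjecture for every sufficiently connected graph.
- We characterize $\mathcal H_\infty$ convergence over positive semidefinite Laplacians and find its exact order, provided no pole of $f$ in the closed right half-plane is a nodal zero (Theorem 9). Theorem 10 does the same for nonnegative weights, assuming also positive high-frequency loop gains and no shared finite imaginary zero.
- We show that these criteria and rates carry over to the worst-case response to bounded inputs on an infinite horizon (Theorem 11).

### 1.2 Other related work

**Blended dynamics and power networks**: Strongly coupled heterogeneous systems are studied in state space in [7, 8]. Liu, Liu and You [9] give time-domain coherence bounds for nonlinear swing models under disturbances with bounded rate of change. Saba and Groß [6] use (1) in a stability certificate. These works provide sufficient conditions. We restrict attention to linear nodes, of arbitrary order, and seek conditions that are also necessary.

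**Techniques**: The matrix $K$ below is a star–mesh, or Kron, reduction [10], and Lemma 1 rearranges the block inversion used in [1]. The passage from complex to real vectors in Theorem 2 is a rank reduction familiar from semidefinite programming and the S-lemma [11, 12]. Convex hull conditions for heterogeneous networks appear in [13]. Our boundary analysis starts from the classical asymptotes of root loci; see [14] for the multivariable theory.

### 1.3 Paper organization

Section 2 sets up the problem. Section 3 gives the exact formula and the criterion on closed sets. Section 4 treats the right half-plane, and Section 5 the time domain. Section 6 works out three standard networks, and Section 7 concludes. The longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $j=\sqrt{-1}$, $[n]=\{1,\dots,n\}$, and $P=I-\frac1n\mathbf 1\mathbf 1^\top$. Real and imaginary parts of matrices are entrywise. We write $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$ and $\mathbb H=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. Zeros and poles are taken in $\hat{\mathbb C}$. For a rational matrix $F$ we set $\|F(s)\|=\infty$ at poles, so that $\|F(s)\|$ is continuous with values in $[0,\infty]$, and $\|F\|_{\mathcal H_\infty}=\sup_{\mathbb H}\|F\|$. Finally, $1/0=\infty$ and

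$$\rho_\lambda(k)=\min_{t\ge\lambda}|k+t|,\qquad k\in\mathbb C .$$

## 2 Problem Setup

Let $n\ge2$, and let $g_1,\dots,g_n,f$ be nonzero proper real rational functions. Put $d_i=g_i^{-1}$, $D=\operatorname{diag}\{d_i\}$ and $\Sigma=\sum_id_i$, and assume $\Sigma\not\equiv0$. The network, its coherent dynamics and the error are

$$T=(D+fL)^{-1},\qquad \bar g=\frac n\Sigma,\qquad E_L=T-\frac1n\bar g\,\mathbf 1\mathbf 1^\top .$$

If $\det(D+fL)\equiv0$, we set $\|E_L\|\equiv\infty$.

For $\lambda>0$, let $\mathcal L(\lambda)$ be the set of real symmetric $L$ with $L\mathbf 1=0$ and $L\succeq\lambda P$. These are the positive semidefinite Laplacians with $\lambda_2(L)\ge\lambda$, and the proof of (1) applies to all of them. Let $\mathcal L_+(\lambda)\subset\mathcal L(\lambda)$ consist of those with nonnegative edge weights, that is, nonpositive off-diagonal entries. For $S\subset\hat{\mathbb C}$, the *worst-case incoherence* is

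$$\mathcal E(S,\lambda)=\sup_{L\in\mathcal L(\lambda)}\ \sup_{s\in S}\|E_L(s)\| .$$

We define $\mathcal E_+(S,\lambda)\le\mathcal E(S,\lambda)$ in the same way with $\mathcal L_+(\lambda)$, and write $\mathcal E(s,\lambda)$ when $S=\{s\}$.

A point is *regular* if all $d_i$ are finite there and $f,\Sigma$ are finite and nonzero. All but finitely many points are regular. We let $J(s_0)=\{i:g_i(s_0)=0\}$, and call $s_0$ a *shared zero* if $|J(s_0)|\ge2$.

### 2.1 Motivating example: homogeneous network

If all $g_i=g$, diagonalizing $L$ gives, at regular points,

$$\mathcal E(s,\lambda)=\frac1{|f|\,\rho_\lambda\big(1/(fg)\big)} .\tag{2}$$

Take $f=1$ and $\lambda\ge1$. Then $\mathcal E(\mathbb H,\lambda)$ equals $1/\lambda$ for $g=1/s$, equals $(\lambda-\frac14)^{-1/2}$ for $g=1/(s^2+s)$, and is infinite for $g=1/(s+1)^3$. The bound (1) cannot separate these cases, because $M_2$ is unbounded on $\mathbb H$ in all three.

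### 2.2 Goal of this work

For heterogeneous nodes, $D$ and $L$ need not commute, so the network does not split into scalar loops. Our goal is to show that the worst case is nevertheless given by a scalar expression like (2), and to read off from it when coherence holds.

## 3 Worst-Case Incoherence in Frequency Domain

Define the rational functions

$$p_i=\frac{d_i}\Sigma=\frac{\bar g}{ng_i},\qquad \kappa=n\|p\|^2,\qquad Q=I-\mathbf 1p^\top,\qquad K=\frac1fDQ ,$$

where $\kappa$ is understood pointwise. Then $\sum_ip_i=1$, $Q\mathbf 1=0$ and $\mathbf 1^\top DQ=0$. The matrix $K$ is symmetric, $K\mathbf 1=0$, and

$$fK_{il}=-d_ip_l=-d_lp_i=-\Sigma\,p_ip_l\qquad(i\ne l).\tag{3}$$

Let the columns of $V$ be a real orthonormal basis of $\mathbf 1^\perp$, and set $W=QV$ and $N=V^\top(K+L)V$.

**Lemma 1.** *At a regular point, $\|Q\|^2=\|W\|^2=\kappa$ and $\det(D+fL)=\frac1n\Sigma f^{n-1}\det N$. If $N$ is invertible there, then*

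$$E_L=\frac1fWN^{-1}W^\top,\qquad \|N^{-1}\|\le|f|\,\|E_L\|\le\kappa\|N^{-1}\| .\tag{4}$$

*Otherwise $\|E_L\|=\infty$ at that point.*

Let $\mathcal V$ be the set of real unit vectors orthogonal to $\mathbf 1$. For $v\in\mathcal V$ put

$$k_v=v^\top Kv,\qquad \psi_v(s,\lambda)=\frac{\|Q(s)v\|^2}{|f(s)|\,\rho_\lambda(k_v(s))}.$$

A *cut vector* is a vector $P\mathbf 1_A/\|P\mathbf 1_A\|\in\mathcal V$, where $\mathbf 1_A$ is the indicator of a nonempty proper subset $A\subset[n]$.

**Theorem 2.** *For every regular $s$ and every $\lambda>0$,*

$$\mathcal E(s,\lambda)=\sup_{v\in\mathcal V}\psi_v(s,\lambda).\tag{5}$$

*Moreover, $\mathcal E_+(s,\lambda)\ge\psi_v(s,\lambda)$ for every cut vector $v$.*

Both results are proved in Appendix A. The worst case is approached by networks that have one soft mode $v$ and are rigid in all other directions orthogonal to $\mathbf 1$. In terms of the constants of (1), we obtain the following.

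**Corollary 3.** *Let $s$ be regular, with $|\bar g(s)|\le M_1$ and $|d_i(s)|\le M_2$ for all $i$. Every $L\in\mathcal L(\lambda)$ satisfies*

$$\frac1{|f|\lambda_2(L)+M_1M_2^2}\le\|E_L(s)\|\le\frac{M_1^2M_2^2}{|f|\lambda_2(L)-M_1M_2^2},\tag{6}$$

*where the upper bound requires a positive denominator. No smaller function of $M_1$, $M_2$ and $|f|\lambda_2(L)$ can replace this upper bound, even for nonnegative weights. Furthermore,*

$$\mathcal E(s,\lambda)\le\frac1{\operatorname{dist}\big(\operatorname{conv}\{d_1,\dots,d_n\},\ -f\cdot[\lambda/\kappa,\infty)\big)} .\tag{7}$$

**Proof.** We have $1\le\kappa\le M_1^2M_2^2$ and $\|fK\|\le\|D\|\|Q\|\le M_1M_2^2$. Since $|\sigma_{\min}(N)-\lambda_2(L)|\le\|K\|$, (6) follows from (4).

For optimality, let $n$ be even and $f$ a negative constant. At a nonreal $s$, let $d_i=M_2e^{j\theta}$ on half of the nodes and $d_i=M_2e^{-j\theta}$ on the other half, with $\cos\theta=1/(M_1M_2)$. Then $\bar g=M_1$. The corresponding cut vector has $\|Qv\|^2=M_1^2M_2^2$ and $fk_v=M_1M_2^2$. Hence $\psi_v(s,\lambda)$ equals the upper bound in (6) at $\lambda_2(L)=\lambda$. Appendix A approaches this value by graphs with $\lambda_2(L)=\lambda$.

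For (7), put $x=Qv$. Since $v$ is real and $\mathbf 1^\top Dx=0$, we have $x^*Dx=v^\top Dx=fk_v$. Therefore

$$\psi_v(s,\lambda)=\sup_{t\ge\lambda}\frac{\|x\|^2}{\big|\sum_id_i|x_i|^2+ft\big|}.\tag{8}$$

Divide the numerator and denominator by $\|x\|^2\le\kappa$. ∎

We record two properties of cut vectors for later use.

- **(P1)** Each entry of $K$ is a fixed real linear combination of the functions $k_v$ over cut vectors $v$. This follows by polarization, using the sets $A=\{i\}$ and $A=\{i,l\}$ together with $K\mathbf 1=0$.
- **(P2)** The cut vector of $A=\{i\}$ satisfies $\|Qv\|\ge\|e_i-p_i\mathbf 1\|\ge|p_i|$.

### 3.1 Coherence on closed sets

**Definition 4.** A point of $\hat{\mathbb C}$ is *critical* if it is a pole of $K$ or of one of the functions $p_i^2/f$.

There are finitely many critical points, and they do not depend on $L$.

**Theorem 5.** *Let $S\subset\hat{\mathbb C}$ be closed and nonempty.*

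1. *If $S$ contains no critical point, then $C_1=\max_S\kappa/|f|$ and $C_2=\max_S\|K\|$ are finite, and $\mathcal E(S,\lambda)\le C_1/(\lambda-C_2)$ for all $\lambda>C_2$.*
2. *If the interior of $S$ contains a critical point, then $\mathcal E_+(S,\lambda)=\infty$ for all $\lambda$.*

*Hence, if $\partial S$ contains no critical point, $T$ converges uniformly on $S$ to $\frac1n\bar g\mathbf 1\mathbf 1^\top$ as $\lambda_2(L)\to\infty$ if and only if $S$ contains no critical point. This holds for both classes of Laplacians.*

**Proof.** By (4), $\|E_L\|\le(\kappa/|f|)/(\lambda-\|K\|)$ at every regular point where $\|K\|<\lambda$. Both $\kappa/|f|=n\sum_i|p_i^2/f|$ and $\|K\|$ are finite and continuous away from the critical points. The inequality therefore extends to $S$ by continuity, which proves part 1.

Now let $s_0$ be a critical point in the interior of $S$. Suppose first that $K$ has a pole at $s_0$. By (P1), so does $k_v$ for some cut vector $v$. By the open mapping theorem, for every large $t$ there is a regular $s\in S$ with $k_v(s)=-t$, and then $\psi_v(s,\lambda)=\infty$.

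Otherwise $K$ is bounded near $s_0$ and some $p_i^2/f$ has a pole there. By (P2), $\psi_v\ge|p_i^2/f|/(\lambda+\|K\|)\to\infty$ as $s\to s_0$. In both cases Theorem 2 gives part 2. ∎

**Lemma 6.** *Let $s_0\in\hat{\mathbb C}$.*

1. *If $f(s_0)=0$, then some $p_i^2/f$ has a pole at $s_0$, so $s_0$ is critical.*
2. *If $f(s_0)\ne0,\infty$, then $s_0$ is critical if and only if it is a shared zero or a pole of some $\bar g/g_i$.*
3. *If $f(s_0)=\infty$ and $J(s_0)=\emptyset$, then $s_0$ is critical if and only if it is a pole of some $p_i^2/f$.*

**Proof.** Part 1 follows from $\kappa\ge1$. In part 2, a pole of $p$ is critical by definition, so assume that $p$ is finite at $s_0$. If $|J(s_0)|\le1$, then for $i\ne l$ one of $d_i,d_l$ is finite, and $K$ is finite by (3) and $K\mathbf 1=0$. If $|J(s_0)|\ge2$, choose $l$ with $p_l(s_0)\ne0$ and $i\in J(s_0)\setminus\{l\}$. Then $K_{il}=-d_ip_l/f$ has a pole. In part 3, $\Sigma$ is finite, and (3) gives $|K_{il}|\le|\Sigma|\max_m|p_m^2/f|$ for $i\neq l$. ∎

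**Remark 7.** Theorem 5 admits unbounded sets, and it admits poles of $\bar g$ at which the ratios $\bar g/g_i$ stay finite. It contains [1, Theorem 2], provided the hypothesis there is read as excluding the zeros of every $g_i$, as its proof requires. The distinction matters when poles of the $d_i$ cancel in $\Sigma$. For $g_1=\frac{s+1}{2s+3}$, $g_2=\frac{s+1}{2s+1}$ and $f=1$, one has $\bar g\equiv\frac12$, yet $T(-1)=0$ for every $L$.

### 3.2 Loss of coherence around shared zeros

Theorem 5 and Lemma 6 already show that uniform convergence fails around a shared zero at which $f$ is finite and nonzero. The next result shows that no choice of highly connected graphs avoids this failure.

**Theorem 8.** *Let $s_0$ be a shared zero with $f(s_0)\ne0,\infty$. Let $r_i$ be the order of the zero of $g_i$ for $i\in J=J(s_0)$. Let $q$ be the order of vanishing of $\bar g$ at $s_0$, counted as negative at a pole. Then*

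$$\nu:=\sum_{i\in J}r_i-q\ \ge\ |J|-1\ \ge\ 1 .$$

*Let $U$ be a closed disc around $s_0$ whose other points are regular. There is $\lambda_0$ such that, for every $L\in\mathcal L(\lambda_0)$, $\det(D+fL)$ has exactly $\nu$ zeros in $U\setminus\{s_0\}$, counted with multiplicity. Each of them is a pole of both $T$ and $E_L$.*

**Proof.** The pole of $\Sigma$ at $s_0$, if any, has order at most $\max_ir_i$. This gives the bound on $\nu$.

A vector $x$ supported on $J^c=[n]\setminus J$ satisfies $\|Px\|^2\ge\|x\|^2/n$. Hence, as in [2, Lemma 3],

$$L_{J^cJ^c}\succeq(\lambda/n)I\qquad\text{for }L\in\mathcal L(\lambda).\tag{9}$$

Multiply row $i$ of $D+fL$ by $g_i$ for each $i\in J$. The resulting matrix is holomorphic at $s_0$, and its determinant there is $\det(D+fL)_{J^cJ^c}(s_0)$, read as $1$ if $J^c$ is empty. By (9), this is nonzero for all $L\in\mathcal L(\lambda_0)$ once $\lambda_0$ is large. By Lemma 1, $\det N$ then has a pole of order exactly $\nu$ at $s_0$, and no other pole in $U$.

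Take also $\lambda_0>\max_{\partial U}\|K\|$. Then $V^\top(\tau K+L)V$ is invertible on $\partial U$ for all $\tau\in[0,1]$, so $\det N$ has winding number zero along $\partial U$. The argument principle gives exactly $\nu$ zeros in $U$. These are regular points, so they are poles of $E_L$ by Lemma 1, and hence of $T$. ∎

## 4 Coherence on the Right Half-Plane

Theorem 5 does not cover critical points on the boundary of $S$. For $S=\mathbb H$ this is the usual situation, since two strictly proper nodes share a zero at infinity. In this section we use the following assumption, which is weaker than the corresponding standing assumption of [2].

**(A)** No pole of $f$ in $\mathbb H$ is a zero of any $g_i$.

At a point $s_0\in\partial\mathbb H$ we use the variable $z=1/(s-s_0)$, or $z=s$ if $s_0=\infty$. This change of variable preserves $\mathbb H$ and sends $s_0$ to $\infty$. Consider the following conditions.

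- **(C1)** None of the functions $\bar g^2/(fg_i^2)$ has a pole in $\mathbb H$.
- **(C2)** No shared zero lies in the open right half-plane.
- **(C3)** At each shared zero $s_0\in\partial\mathbb H$ we have $K=K_2z^2+K_1z+O(1)$. Here $K_2$ is real and positive semidefinite, and $v^\top(\operatorname{Re}K_1)v>0$ for every real $v$ that is not constant on $J(s_0)$.
- **(C4)** At each such $s_0$, either $K_2=0$ or $J(s_0)=[n]$.

### 4.1 Coherence over all positive semidefinite Laplacians

**Theorem 9.** *Assume (A).*

1. *$\mathcal E(\mathbb H,\lambda)\to0$ as $\lambda\to\infty$ if and only if (C1)–(C4) hold.*
2. *For $\mathcal E_+(\mathbb H,\lambda)\to0$, conditions (C1)–(C3) are sufficient, and (C1), (C2) are necessary.*

*Under the respective sufficient conditions, the worst-case incoherence is $\Theta(\lambda^{-1})$ if $K_2=0$ at every shared zero on $\partial\mathbb H$, and $\Theta(\lambda^{-1/2})$ otherwise.*

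The proof is in Appendix B. No passivity is assumed, and neither $T$ nor $\bar g$ has to be stable. Stability of their difference $E_L$ for large $\lambda_2(L)$ is part of the conclusion.

### 4.2 Coherence over graphs with nonnegative weights

Expand the inverse loop gains at infinity as

$$a_i:=\frac1{fg_i}=m_is^{r_i}+b_is^{r_i-1}+O(s^{r_i-2}),\qquad m_i\ne0,$$

and order the nodes so that $r_1\ge r_2\ge\dots\ge r_n$. When $r_2=2$, let $\mathcal I=\{i:r_i=2\}$. Define a quadratic form $\Delta$ on a space $\mathcal X$ by the table below, where all sums run over $\mathcal I$.

| Case | $\Delta(\xi)$ | $\mathcal X$ |
|---|---|---|
| $r_1=2$ | $\sum b_i\xi_i^2$ | $\{\xi\in\mathbb R^{\mathcal I}:\sum m_i\xi_i=0\}$ |
| $r_1=3$ | $\sum b_i\xi_i^2-\frac1{m_1}\big(\sum m_i\xi_i\big)^2$ | $\mathbb R^{\mathcal I}$ |
| $r_1\ge4$ | $\sum b_i\xi_i^2$ | $\mathbb R^{\mathcal I}$ |

**Theorem 10.** *Assume (A), that all $m_i>0$, and that no shared zero lies on the finite imaginary axis. Then $\mathcal E_+(\mathbb H,\lambda)\to0$ if and only if (C1), (C2) and one of the following hold:*

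1. *$r_2\le1$;*
2. *$r_2=2$ and $\Delta$ is positive definite on $\mathcal X$.*

*The rate is $\Theta(\lambda^{-1})$ in the first case and $\Theta(\lambda^{-1/2})$ in the second.*

The proof is in Appendix C. The rate is set by the second largest relative degree, so a single node may have arbitrarily high relative degree. The form $\Delta$ measures the damping of the fast oscillations between nodes.

## 5 Implications on Time-Domain Response

From rest, let $\mathbf y$ be the response of $T$ to an input $\mathbf u$, and let $\bar y$ be the response of $\bar g$ to $\frac1n\mathbf 1^\top\mathbf u$. Then $\mathbf y-\bar y\mathbf 1$ is the response of $E_L$. Define its peak gain

$$\Gamma(L)=\sup\Big\{\sup_{t\ge0}\|\mathbf y(t)-\bar y(t)\mathbf 1\|\ :\ \sup_{t\ge0}\|\mathbf u(t)\|\le1\Big\},$$

with $\Gamma(L)=\infty$ if $E_L$ is improper or undefined.

**Theorem 11.** *Let $\mu=n\deg f+2\sum_i\deg g_i$, where $\deg$ is the McMillan degree. For every $L$,*

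$$\tfrac1{\sqrt2}\|E_L\|_{\mathcal H_\infty}\le\Gamma(L)\le(2\mu+1)\|E_L\|_{\mathcal H_\infty}.$$

*Consequently, Theorems 9 and 10 remain true, with the same assumptions and rates, when $\mathcal E(\mathbb H,\lambda)$ and $\mathcal E_+(\mathbb H,\lambda)$ are replaced by the suprema of $\Gamma$ over $\mathcal L(\lambda)$ and $\mathcal L_+(\lambda)$.*

**Proof.** If $E_L$ is undefined or has a pole in $\mathbb H$, all three terms are infinite. Otherwise, apply the input $\operatorname{Re}(we^{j\omega t})$ with $\|w\|=1$ and $\omega\neq0$. The steady-state output has mean square $\|E_L(j\omega)w\|^2/2$, which gives the lower bound.

McMillan degree, with poles at infinity counted, is subadditive and invariant under inversion. Hence $\deg E_L\le\mu$ for every $L$. By [15], the impulse response $h$ of a stable strictly proper system with Hankel singular values $\sigma_l$ satisfies $\int_0^\infty\|h(t)\|\,dt\le2\sum_l\sigma_l$. The system $E_L-E_L(\infty)$ has at most $\mu$ nonzero Hankel singular values, each at most $\|E_L\|_{\mathcal H_\infty}$. Adding the direct term $\|E_L(\infty)\|\le\|E_L\|_{\mathcal H_\infty}$ gives the upper bound. ∎

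The result [1, Theorem 6] concerns a fixed input with integrable spectrum and assumes stability of $T$ and $\bar g$. Theorem 11 concerns all bounded inputs at once, including steps.

## 6 Application: Consensus, Vehicle and Generator Networks

In the following examples all $m_i$ are positive.

**Example 12 (consensus).** Let $g_i=1/(m_is)$ and $f=1$. Here $\bar g$ has a pole at the origin, but $p$ is constant. For every $\lambda>0$,

$$\mathcal E(\mathbb H,\lambda)=\mathcal E_+(\mathbb H,\lambda)=\frac{n\sum_im_i^2}{\lambda\,(\sum_im_i)^2}.$$

The upper bound is (7). It is attained by $L=\lambda P$ as $s\to0$, by (4).

**Example 13 (vehicles).** Let $g_i=1/(m_is^2+b_is)$ and $f=1$, with $b_i\ge0$ and $\sum_ib_i>0$. Conditions (C1) and (C2) hold. By Theorem 10, $\mathcal E_+(\mathbb H,\lambda)\to0$ if and only if at most one $b_i$ vanishes, and the rate is then $\Theta(\lambda^{-1/2})$.

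Now let all $b_i>0$ and add one static node $g=1$. We still have $\mathcal E_+(\mathbb H,\lambda)=\Theta(\lambda^{-1/2})$. However, (C4) fails, so $\mathcal E(\mathbb H,\lambda)\not\to0$. The two classes of Laplacians therefore need different criteria on $\mathbb H$.

**Example 14 (generators).** Let $g_i=1/(m_is+b_i)$ with $b_i>0$, and $f=1/s$. Condition (C1) fails at infinity, and the exact formula gives the error that remains:

$$\lim_{\lambda\to\infty}\mathcal E(\mathbb H,\lambda)=\max\Big\{\frac{\|\xi\|^2}{\sum_ib_i\xi_i^2}:\ 0\ne\xi\in\mathbb R^n,\ \sum_im_i\xi_i=0\Big\}.$$

Indeed, (8) gives $\psi_v\le\|x\|^2/\sum_ib_i|x_i|^2$ on $\mathbb H$, with equality at $s=j\omega$ for large $\omega$. As $s\to\infty$, $x=Qv$ tends to $Q(\infty)v$ uniformly in $v$, and these limits take every direction with $\sum_im_i\xi_i=0$. Bounded parts of $\mathbb H$ contribute $O(1/\lambda)$ by Theorem 5.

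## 7 Conclusions

We computed the worst-case incoherence of a heterogeneous network over positive semidefinite Laplacians. The formula led to criteria for uniform coherence on closed sets and on the right half-plane, with exact orders of convergence on the latter. Two questions remain open for nonnegative weights. One is the exact value of $\mathcal E_+(s,\lambda)$, which Theorem 2 bounds from both sides. The other is an $\mathcal H_\infty$ criterion without the two additional assumptions of Theorem 10.

## A Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** For $v\perp\mathbf 1$ we have $\|Qv\|^2=\|v\|^2+n|p^\top v|^2$. The maximum over complex unit $v\perp\mathbf 1$ is $1+n\|Pp\|^2=\kappa$. Since $Q\mathbf 1=0$, this gives both norms.

Let $R=[\mathbf 1\ \ W]$. Column operations show that $(\det R)^2=(\det[\mathbf 1\ \ V])^2=n$. From $\mathbf 1^\top DQ=0$ and $L\mathbf 1=0$ we get

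$$R^\top(D+fL)R=\begin{bmatrix}\Sigma&0\\0&fN\end{bmatrix}.$$

Taking determinants and inverses gives the two identities. Since $V^\top W=I$, we also have $N^{-1}=fV^\top E_LV$. This gives the lower bound in (4). It also shows that $E_L$ has a pole at any regular point where $N$ is singular, unless $\det N\equiv0$, in which case $\|E_L\|=\infty$ by convention. ∎

**Proof of Theorem 2.** *Lower bound.* Fix $v\in\mathcal V$ and $t\ge\lambda$ with $k_v+t\ne0$. For $\tau\ge0$, let

$$L_\tau=tP+\tau(P-vv^\top)\in\mathcal L(\lambda).$$

Choose $V$ with first column $v$. Then $N=V^\top KV+tI+\tau(I-e_1e_1^\top)$, and block inversion gives $N^{-1}\to e_1e_1^\top/(k_v+t)$ as $\tau\to\infty$. By (4),

$$\|E_{L_\tau}(s)\|\to\frac{\|Qv\|^2}{|f|\,|k_v+t|}.$$

Taking the supremum over $t$ gives $\mathcal E(s,\lambda)\ge\psi_v$.

If $v$ is the cut vector of $A$, then $P-vv^\top$ is the orthogonal projector onto the vectors that sum to zero on both $A$ and $A^c$. Its off-diagonal entries are $-1/|A|$, $-1/|A^c|$ or $0$. Thus $L_\tau\in\mathcal L_+(\lambda)$, and $\mathcal E_+(s,\lambda)\ge\psi_v$.

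*Upper bound.* We may assume that $c=|f|\sup_v\psi_v$ is finite. Write $V^\top KV+\lambda I=F+jB$ with $F,B$ real symmetric, and let $H=\operatorname{Re}(W^*W)\succeq I$. We claim that

$$x^*Hx\le c\,\rho_0\big(x^*Fx+j\,x^*Bx\big)\qquad\text{for all }x\in\mathbb C^{n-1}.\tag{10}$$

The function $\rho_0(\zeta)=\big(\max\{\operatorname{Re}\zeta,0\}^2+(\operatorname{Im}\zeta)^2\big)^{1/2}$ is positively homogeneous and nondecreasing in $\operatorname{Re}\zeta$. By the definition of $c$, (10) holds for real vectors and hence for their complex multiples.

For any other $x$, the matrix $Y=[\operatorname{Re}x\ \ \operatorname{Im}x]$ has rank two, and $x^*Cx=\operatorname{tr}(Y^\top CY)$ for every real symmetric $C$. The real symmetric $2\times2$ matrices form a space of dimension three. So there is a nonzero such matrix $X$ with

$$\operatorname{tr}(Y^\top HYX)=\operatorname{tr}(Y^\top BYX)=0,\qquad\operatorname{tr}(Y^\top FYX)\le0,$$

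where the inequality is arranged by choosing the sign of $X$. Since $Y^\top HY\succ0$, $X$ is indefinite. Scale it by a positive factor so that its least eigenvalue is $-1$. Then $I+X=ww^\top$ for a real $w$, and the real vector $y=Yw$ satisfies

$$y^\top Hy=x^*Hx,\qquad y^\top By=x^*Bx,\qquad y^\top Fy\le x^*Fx .$$

Thus (10) for $y$ implies (10) for $x$.

Now let $L\in\mathcal L(\lambda)$. The matrix $N-(F+jB)=V^\top LV-\lambda I$ is real and positive semidefinite, so (10) gives $x^*Hx\le c|x^*Nx|$ for all $x$. In particular $N$ is invertible. Given a unit vector $u$, put $x=N^{-1}W^\top u$, so that $x^*Nx=(W\bar x)^\top u$. Then

$$\|Wx\|\,\|W\bar x\|\le\tfrac12\big(\|Wx\|^2+\|W\bar x\|^2\big)=x^*Hx\le c\,\|W\bar x\| .$$

Since $W$ is injective, it follows that $\|Wx\|\le c$. Hence $\|E_Lu\|=\|Wx\|/|f|\le\sup_v\psi_v$. ∎

## B Proof of Theorem 9

We begin with a scalar statement.

**Lemma 15.** *Let $k(z)$ be rational with complex coefficients and without finite poles in $|z|\ge R\ge1$. For $\ell=0,1$ put*

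$$\Psi_\ell(\lambda)=\sup\Big\{\frac{|z|^\ell}{\rho_\lambda(k(z))}:\ \operatorname{Re}z\ge0,\ R\le|z|<\infty\Big\}.$$

1. *If $\Psi_0(\lambda)\to0$, then $k=k_2z^2+k_1z+O(1)$, where either $k_2=k_1=0$, or $k_2\ge0$ and $\operatorname{Re}k_1>0$.*
2. *$\Psi_1(\lambda)$ does not tend to $0$.*
3. *If $k=k_2z^2+O(z)$ with $k_2>0$, then $\Psi_0(\lambda)\ge c\lambda^{-1/2}$ for some $c>0$ and all large $\lambda$.*

**Proof.** For part 1, suppose $k\sim\alpha z^r$ with $r\ge1$ and $\alpha\neq0$. Write $k=\alpha\varphi^r$, where $\varphi(z)=z+\beta+O(1/z)$ is conformal near infinity. For each root $\eta$ of $\eta^r=-1/\alpha$, the equation $k(z)=-t$ has a solution

$$z=\eta t^{1/r}-\beta+o(1)\qquad(t\to\infty).$$

These solutions must eventually have negative real part, since otherwise $\Psi_0\equiv\infty$. So every $\eta$ has $\operatorname{Re}\eta\le0$. If $r=1$, this says $\operatorname{Re}k_1\ge0$. If $r\ge2$, the roots sum to zero and so are all imaginary. This forces $r=2$ and $k_2=\alpha>0$. Then $\operatorname{Re}\beta\ge0$ with $\beta=k_1/(2k_2)$, so again $\operatorname{Re}k_1\ge0$.

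On the imaginary axis,

$$k(j\omega)=-k_2\omega^2-\omega\operatorname{Im}k_1+j\omega\operatorname{Re}k_1+O(1).$$

If $\operatorname{Re}k_1=0$, the imaginary part is bounded while the real part tends to $-\infty$ in at least one direction. Then $\Psi_0$ is bounded away from zero, a contradiction.

For part 2, suppose $\Psi_1\to0$. Then $\Psi_0\to0$, so part 1 applies. Taking $t=\lambda+k_2\omega^2$ gives $\rho_\lambda(k(j\omega))\le\lambda+|k_1|\omega+O(1)$. Letting $\omega\to\infty$ shows that $\Psi_1(\lambda)\ge1/(1+|k_1|)$ for every $\lambda$, a contradiction.

For part 3, take $z=j\sqrt{\lambda/k_2}$ and $t=\lambda$. ∎

Below, $c$ and $C$ denote positive constants that depend only on the $g_i$ and $f$.

**Step 1: structure at a shared zero.** Suppose (A) and (C1) hold. By Lemma 6, the critical points in $\mathbb H$ are exactly the shared zeros. At such a point $f$ is finite and nonzero, and $p$ is finite.

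Let $s_0\in\partial\mathbb H$ be a shared zero at which $K=K_2z^2+K_1z+O(1)$. Put $J=J(s_0)$, and let $\mathcal Z$ be the space of vectors that are constant on $J$. By (3), the rows and columns of $K$ outside $J$ are bounded. So $K_1$ and $K_2$ are symmetric, supported on $J\times J$, and annihilate $\mathbf 1$. Hence they annihilate $\mathcal Z$. Moreover,

$$K_2=0\quad\Longrightarrow\quad\ker K_1=\mathcal Z.\tag{11}$$

Indeed, if $K_1v=0$, then $(fKv)_i=d_i(v_i-p^\top v)$ is bounded. This forces $v_i=p(s_0)^\top v$ for all $i\in J$.

**Step 2: necessity for nonnegative weights.** Suppose $\mathcal E_+(\mathbb H,\lambda)\to0$. By Theorem 5, the open right half-plane contains no critical point. If some $p_i^2/f$ had a pole on $\partial\mathbb H$, then (P2) would give a cut vector with $\psi_v\ge c|z|/\rho_\lambda(k_v)$ near that point. By Theorem 2, this contradicts Lemma 15(2). So (C1) holds, and (C2) follows from Step 1.

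Near a shared zero on $\partial\mathbb H$ we have $\psi_v\ge c/\rho_\lambda(k_v)$ for all $v\in\mathcal V$. Apply Lemma 15(1) to the cut vectors and use (P1). This gives

$$K=K_2z^2+K_1z+O(1),\qquad K_2\text{ real}.\tag{12}$$

**Step 3: necessity of (C3) and (C4).** Suppose $\mathcal E(\mathbb H,\lambda)\to0$. Step 2 applies, and Lemma 15(1) now holds for every $v\in\mathcal V$. Thus $K_2\succeq0$ and $\operatorname{Re}K_1\succeq0$.

Let $v_0\in\mathcal V$ satisfy $v_0^\top(\operatorname{Re}K_1)v_0=0$. By Lemma 15(1), $v_0^\top K_2v_0=v_0^\top K_1v_0=0$. By semidefiniteness, $K_2v_0=(\operatorname{Re}K_1)v_0=0$. For real $w\perp\mathbf 1$, put $v=v_0+\omega^{-1/2}w$ and $z=j\omega$. As $\omega\to+\infty$, we have $\|v\|\to1$ and

$$v^\top Kv=-\omega\,w^\top K_2w-2\sqrt\omega\;w^\top(\operatorname{Im}K_1)v_0+O(1).$$

If $K_2\ne0$ or $K_1v_0\ne0$, we can choose $w$ so that the real part tends to $-\infty$ while the imaginary part stays bounded. Theorem 2, applied to $v/\|v\|$, then bounds $\mathcal E(\mathbb H,\lambda)$ away from zero, a contradiction.

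So the existence of such a $v_0$ forces $K_2=0$ and, by (11), $v_0\in\mathcal Z$. This proves (C3). If some $i\notin J$ exists, then $v_0=Pe_i/\|Pe_i\|$ is such a vector, so $K_2=0$. This proves (C4).

**Step 4: sufficiency.** Assume (C1)–(C3) and $\lambda\ge1$. Let $L\in\mathcal L_+(\lambda)$, or let $L\in\mathcal L(\lambda)$ if (C4) also holds. Outside fixed small neighborhoods of the shared zeros on $\partial\mathbb H$, Theorem 5 gives $\|E_L\|=O(1/\lambda)$.

Fix one of these zeros and put $\tilde K=K_2z^2+K_1z$. Let $\theta=1$ if $K_2=0$, and $\theta=\frac12$ otherwise. We claim that

$$\|(\tilde K+L)x\|\ge c\lambda^\theta\|x\|\qquad\text{whenever }\mathbf 1^\top x=0,\ \operatorname{Re}z\ge0,\ z\ne0 .\tag{13}$$

Since $K-\tilde K$ and $\kappa/|f|$ are bounded near the zero, (13) and (4) give $\|E_L\|=O(\lambda^{-\theta})$ on its neighborhood in $\mathbb H$. The zero itself is included by continuity.

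To prove (13), let $h\in\mathbb C^n$ with $Ph\ne0$, and set

$$k_l=\frac{h^*K_lh}{\|Ph\|^2}\quad(l=1,2),\qquad t=\frac{h^*Lh}{\|Ph\|^2},\qquad\zeta=k_2z^2+k_1z+t .$$

Then $0\le k_2\le\|K_2\|$ and $t\ge\lambda$. By (C3) and Step 1, $\operatorname{Re}K_1$ is positive semidefinite with kernel $\mathcal Z$, and $K_1$ annihilates $\mathcal Z$. Hence $|k_1|\le C\operatorname{Re}k_1$. Also $\operatorname{Re}(\zeta/z)\ge\operatorname{Re}k_1$, because $z$ and $1/z$ have nonnegative real parts. Therefore

$$|z|\operatorname{Re}k_1\le|\zeta|,\qquad\lambda\le t\le(1+C)|\zeta|+k_2|z|^2 .\tag{14}$$

Put $w=(\tilde K+L)x$. If $K_2=0$, take $h=x$. Then $\|x\|\|w\|\ge|\zeta|\,\|x\|^2\ge c\lambda\|x\|^2$, which is (13).

If $K_2\ne0$, let $h$ agree with $x$ on $J$ and satisfy $(Lh)_i=0$ for $i\notin J$. It exists by (9). Either $J=[n]$ and $h=x$, or $L$ is the Laplacian of a connected graph with nonnegative weights. In the second case, the maximum principle makes every $h_i$ a convex combination of the values of $h$ on $J$. In both cases,

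$$\|Ph\|^2\le n\max_{i,l\in J}|h_i-h_l|^2\le C\,h^*(\operatorname{Re}K_1)h .$$

If $Ph\ne0$, this says $\operatorname{Re}k_1\ge1/C$. Then (14) gives $\lambda\le C(|\zeta|+|\zeta|^2)$, and so $|\zeta|\ge c\sqrt\lambda$.

The vector $x'=x-h$ is supported on $J^c$. Hence $\tilde Kx'=0$, $h^*Lx'=0$ and $w_{J^c}=L_{J^cJ^c}x'_{J^c}$. By (9), $\|x'\|\le n\|w\|/\lambda$. Since $\mathbf 1^\top w=0$, we also have

$$c\sqrt\lambda\,\|Ph\|^2\le|h^*(\tilde K+L)h|=|h^*w|\le\|Ph\|\,\|w\| .$$

Thus $\|x\|=\|Px\|\le\|Ph\|+\|x'\|\le C\lambda^{-1/2}\|w\|$, which is (13).

**Step 5: matching lower bounds.** Apply (6) to $L=\lambda P$ at a regular point of $\mathbb H$. This gives $\mathcal E_+(\mathbb H,\lambda)\ge c/\lambda$ for $\lambda\ge1$. If $K_2\ne0$ at some shared zero, then (P1) and $K_2\succeq0$ give a cut vector with $v^\top K_2v>0$. Theorem 2 and Lemma 15(3) then give $\mathcal E_+(\mathbb H,\lambda)\ge c\lambda^{-1/2}$ for large $\lambda$. ∎

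## C Proof of Theorem 10

By Theorem 9 we may assume (C1) and (C2). Then $f(\infty)\ne0$, so $J=J(\infty)=\{i:r_i\ge1\}$. The only possible shared zero on $\partial\mathbb H$ is $\infty$. If $r_2=0$ there is none, and Theorem 9 gives the result. Since all $m_i>0$, the entry $K_{12}=-a_1a_2/\sum_ia_i$ grows exactly like $s^{r_2}$. By (12), convergence therefore requires $r_2\le2$. It remains to treat $r_2\in\{1,2\}$.

The vector $p(\infty)$ is a probability vector, proportional to $m_i$ on the nodes with $r_i=r_1$ and zero elsewhere. For real $v$ put $x=v-(p(\infty)^\top v)\mathbf 1$. Then $v$ is constant on $J$ exactly when $x_J=0$, and

$$v^\top Kv=\sum_ia_ix_i^2-\frac{\big(\sum_ia_ix_i\big)^2}{\sum_ia_i}.\tag{15}$$

If $r_1=r_2$, then $\sum_ia_ix_i=O(s^{r_1-1})$, so the quotient in (15) is $O(1)$. If $r_1>r_2$, then $x_1=0$ and the quotient is $O(s^{2r_2-r_1})$. This is $O(1)$ unless $(r_1,r_2)=(3,2)$. In that case the quotient equals $s\,(\sum_{\mathcal I}m_ix_i)^2/m_1+O(1)$.

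For $r_2=1$, it follows that $K_2=0$ and $v^\top K_1v=\sum_{r_i=1}m_ix_i^2$, so (C3) holds. For $r_2=2$,

$$v^\top K_2v=\sum_{i\in\mathcal I}m_ix_i^2,\qquad v^\top K_1v=\Delta(x_{\mathcal I})+\sum_{r_i=1}m_ix_i^2,\tag{16}$$

and $x_{\mathcal I}$ ranges over $\mathcal X$. So $K_2\neq0$, and (C3) holds if $\Delta$ is positive definite on $\mathcal X$. Theorem 9 now gives sufficiency and both rates.

Finally, suppose that $r_2=2$ and that $\Delta$ is not positive definite on $\mathcal X$. Define $\alpha\ge0$ by

$$-2\alpha=\min_{0\ne\xi\in\mathcal X}\frac{\Delta(\xi)}{\sum_{\mathcal I}m_i\xi_i^2},$$

and extend a minimizer by zero to $x\in\mathbb R^n$. Then $p(\infty)^\top x=0$ and $x\neq0$, so $Px\ne0$. By (16), the real matrix $K_1+2\alpha K_2$ is positive semidefinite and its quadratic form vanishes at $x$. Hence $K_1x=-2\alpha K_2x$. At $s=\alpha+j\omega\in\mathbb H$ this gives

$$K(s)x=-(\omega^2+\alpha^2)K_2x+O(1)\qquad(\omega\to\infty).$$

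We next find a connected graph with nonnegative weights whose Laplacian $L_0$ satisfies $L_0x=K_2x$.

- If $\mathcal I=[n]$, take $L_0=K_2$. This is the Laplacian of the complete graph with weights $m_im_l/(m_1+\dots+m_n)$.
- Otherwise choose a node $o\notin\mathcal I$, with $o=1$ if $r_1\ge3$. Let $L_0$ be the Laplacian of the star that joins $o$ to each $i\ne o$ with weight $m_i$. Since $x_o=0$, we have $(L_0x)_i=m_ix_i$ for $i\ne o$. Polarizing (16) gives $(K_2x)_i=m_ix_i$ for the same $i$. Both vectors sum to zero, so they agree at $o$ as well.

Put $L=(\omega^2+\alpha^2)L_0$. Then $\lambda_2(L)\to\infty$ as $\omega\to\infty$, while $NV^\top x=V^\top(K(s)+L)x=O(1)$. Since $V^\top x\ne0$ and $f(s)$ stays bounded, Lemma 1 gives $\|E_L(s)\|\ge c>0$ for all large $\omega$. Hence $\mathcal E_+(\mathbb H,\lambda)\not\to0$. ∎
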